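# Sparse PCA from Few Matrix–Vector Products: The Worst-Case Approximation Exponent Is 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper describes a randomized algorithm for computing $k$ orthonormal factors that share $s$ of $p$ variables. It uses $O(k\log^2p)$ products with the data matrix and its transpose. On every input, with probability 0.9, it captures the optimal energy within a factor $p^{2/5}$, up to logarithms, whereas thresholding can lose a factor of order $p^{1/2}$. An unconditional lower bound shows that the exponent $2/5$ is optimal, in the worst case over $s$, when $k$ is polylogarithmic and the data are accessed only through polylogarithmically many products. For one factor and $s=p^\sigma$, thresholding attains the optimal exponent in this model exactly when $\sigma\le1/3$ or $\sigma\ge3/5$.

## 1 Sparse factors at large scale

Sparsity-constrained principal component analysis (SC.PCA) seeks a few orthonormal factors that explain a data matrix while using only a small set of variables. Let $X$ be a real $n\times p$ matrix, and let $1\le k\le s\le p$. Probel and Tropp [1] formulate the task as

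$$\mathrm{OPT}(X)=\max\ \|XW\|_{\mathrm F}^2\quad\text{subject to}\quad W^*W=\mathbf I_k\quad\text{and}\quad\|W\|_0\le s,\tag{1.1}$$

where $\|W\|_0$ counts nonzero rows. We have squared their objective, and we call it the *energy*. A feasible $W$ achieves *ratio* $\alpha$ when its energy is at least $\mathrm{OPT}(X)/\alpha$.

Large data sets leave room for only a few products $z\mapsto Xz$ and $a\mapsto X^*a$. Two methods fit this budget. Joint thresholding [1] selects variables from a randomized singular value decomposition (SVD). Diagonal thresholding [2] selects the longest columns, whose norms can be estimated from $O(\log p)$ products.

In the experiments of [1], these two methods matched or beat far more expensive ones. That outcome raises a basic question. *Is thresholding the best that one can do at roughly the cost of a randomized SVD?*

For one factor, the better of the two methods has worst-case ratio of order $\min\{s,p/s\}$, which can be as large as $\sqrt p$. To see that this loss occurs, let $2\le s\le p/4$ and take three mutually orthogonal groups of columns:

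- $s$ copies of a unit vector;
- $s$ orthogonal vectors of squared norm 2;
- $p-2s$ identical vectors whose squared norms total $2s$.

The first group has energy $s$. Diagonal thresholding selects the second group and captures 2. Joint thresholding selects from the third and captures at most $4s^2/p$.

**Remarks.** Arithmetic is exact, logarithms are natural, and $p\ge3$. The letters $c,C$ denote positive absolute constants. We write $x\lesssim y$ for $x\le C(\log p)^Cy$. The symbol $\circ$ is the entrywise product, $\langle\cdot,\cdot\rangle$ is the Euclidean or trace inner product, and $P_U$ is the orthogonal projector onto $U$. The matrix $X_S$ consists of the columns listed in $S$.

### 1.1 Proposal

We propose to threshold the iterates of a power method in which the variables receive new random weights at each step. The results are as follows.

1. **A better algorithm.** For all $n,p,s,k$, the algorithm uses $O(k\log^2p)$ products and achieves ratio $\lesssim\min\{s/k,\ p/s,\ p^{2/5}\}$ with probability 0.9 (Theorem 2.8).

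2. **A matching lower bound.** An algorithm that sees $X$ only through $q$ adaptive products, and succeeds with probability $2/3$, has worst-case ratio at least
$$\frac{c\,\min\{s,\ p/s,\ (ps)^{1/4}\}}{k(q+k)\log^2p}.$$
No restriction is placed on its running time (Theorem 3.3). The minimum equals $p^{2/5}$ at $s=p^{3/5}$.

3. **The range where thresholding is optimal.** Take $k=1$, $s=\lceil p^\sigma\rceil$ with $\sigma$ fixed, and a polylogarithmic budget of products. The exponents of $p$ in the ratio are listed below (Corollary 5.1).

| Range of $\sigma$ | Thresholding | This paper | Lower bound |
|---|---|---|---|
| $[0,1/3]$ | $\sigma$ | $\sigma$ | $\sigma$ |
| $(1/3,4/7)$ | $\min\{\sigma,1-\sigma\}$ | strictly smaller, and at most $2/5$ | $(1+\sigma)/4$ |
| $[4/7,3/5]$ | $1-\sigma$ | $(1+\sigma)/4$ | $(1+\sigma)/4$ |
| $[3/5,1]$ | $1-\sigma$ | $1-\sigma$ | $1-\sigma$ |

We do not determine the optimal exponent in the second row.

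## 2 SC.PCA by reweighted thresholding

Figure 1 states the algorithm. Steps 1 and 2 are versions of the two thresholding methods. They also remove the dominant directions and the longest columns. Steps 3 and 4 search what remains.

---

**Input.** Products with $X$ and $X^*$; sparsity level $s$; number $k$ of factors.

**Output.** A matrix $W$ that is feasible for (1.1).

Set $T=\lceil\log p\rceil$ and $r=27(T+2)$.

1. Let $U_1$ be the span of $k$ approximate left singular vectors of $X$. Set $X'=(\mathbf I-P_{U_1})X$.

2. Estimate the squared column norms of $X'$ within a factor of two. Let $D$ index the $k$ largest estimates, and let $U_2$ be the range of $X'_D$. Zero out these columns of $X'$ to obtain $Y=[y_1,\dots,y_p]$.

3. Let $U_3$ be the span of $k$ independent copies of $\sum_j\varepsilon_je_j^{-1/2}y_j$. The $\varepsilon_j$ are random signs and the $e_j$ are standard exponential variables, all independent.

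4. Run $k$ independent copies of the following iteration. Let $M_0$ be $n\times r$ with independent $\mathrm N(0,1/r)$ entries. Given $M_t$, form each of the $r$ columns of $M_{t+1}$ as
$$r^{-1/2}\,Y\big[(Y^*g)\circ(Y^*h)\circ(Y^*M_t\gamma)\big],$$
with fresh independent standard normal vectors $g,h,\gamma$. Put $a_t=M_t\gamma_t$, with $\gamma_t$ a fresh standard normal vector. For $1\le t\le T+1$, let $U_{3+t}$ be the span of the $k$ copies of $a_t$.

5. For each candidate $U$, let $S$ index the $s$ longest columns of $P_UX$. Keep the pair $(U,S)$ that maximizes $\|P_UX_S\|_{\mathrm F}$.

Repeat Steps 1–5 a sufficiently large constant number of times. For the best pair, return $k$ dominant right singular vectors of $P_UX_S$, padded with zeros outside $S$.

**Figure 1:** SC.PCA BY REWEIGHTED THRESHOLDING

---

### 2.1 Implementation issues

**Step 1.** We use randomized subspace iteration [3]. Apply [4, Thm. 1] with accuracy $1/2$. With probability 0.99, after $O(k\log p)$ products, the method returns orthonormal vectors $u_1,\dots,u_k$ such that

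$$\|X'\|\le\tfrac32\sigma_{k+1}\quad\text{and}\quad\|X^*u_i\|^2\ge\sigma_i^2-\tfrac12\sigma_{k+1}^2.\tag{2.1}$$

Here the $\sigma_i$ are the singular values of $X$. When $k\ge n$, take $U_1=\mathbb R^n$.

**Step 2.** Apply $X'^*$ to $O(\log p)$ standard normal vectors and average the squared entries. Chi-square concentration makes all the estimates valid with probability 0.99.

**Total cost.** A product with $Y$ or $Y^*$ costs one product with $X$ or $X^*$. The algorithm therefore uses $O(k\log^2p)$ products, which can be grouped into $O(\log p)$ passes. It needs $O((n+p)k^2\log^3p)$ further operations. For fixed $k$, the running time is nearly linear in $\mathrm{nnz}(X)+n+p$.

### 2.2 Analysis of algorithm

The proof compares two growth rates. A good set of sparse factors forces the iterates in Step 4 to grow quickly. If none of the candidates is likely to be good, then the iterates grow slowly.

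Set $A=Y^*Y$, $\Lambda=p/s$, and $m=\lfloor s/k\rfloor\ge s/(2k)$. For a positive semidefinite (psd) matrix $B$, define

$$V(B)=\max_{|S|\le s}\ \langle Y_SY_S^*,B\rangle.$$

This is the sum of the $s$ largest diagonal entries of $Y^*BY$. Step 4 is governed by the linear map

$$\Phi(B)=Y\big[A\circ A\circ(Y^*BY)\big]Y^*$$

on symmetric matrices. By the Schur product theorem, $\Phi$ preserves the psd cone. The identity

$$\langle B',\Phi(B)\rangle=\sum\nolimits_{i,j}A_{ij}^2\,(Y^*B'Y)_{ij}\,(Y^*BY)_{ij}\tag{2.2}$$

shows that $\Phi$ is also self-adjoint and psd as an operator. Write

$$B_t=\Phi^t(\mathbf I),\qquad\tau_t=\operatorname{tr}B_t,\qquad f_t=\|B_t\|_{\mathrm F},\qquad v_t=V(B_t).$$

The numbers $\tau_t=\langle\mathbf I,\Phi^t(\mathbf I)\rangle$ are the moments of a measure on $[0,\infty)$. They are positive if $Y\ne0$, and then

$$f_t^2=\tau_{2t},\qquad\tau_{2t+1}=\langle B_t,\Phi(B_t)\rangle,\qquad\tau_{t+1}/\tau_t\ \text{is nondecreasing in }t.\tag{2.3}$$

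The first three lemmas describe what the random candidates achieve.

**Lemma 2.1** *Let $a$ be a random vector with $\mathbb E\,aa^*=B\ne0$. Assume that $\mathbb E(a^*Ka)^2\le\chi\langle K,B\rangle^2$ for every psd $K$. Let $U$ be the span of $k$ independent copies of $a$. With probability at least $1/(8\chi)$,*

$$V(P_U)\ge\frac{k\,V(B)}{32\chi^2\,(\operatorname{tr}B+k\|B\|_{\mathrm F})}.$$

*Proof.* Assume that $v=V(B)$ is positive, and choose $K=Y_SY_S^*$ to attain it. Let $\Sigma$ be the sum of the $k$ copies of $aa^*$. Since $\Sigma=P_U\Sigma$, the Cauchy–Schwarz inequality gives

$$\langle K,P_U\rangle\,\langle K,\Sigma^2\rangle\ge\langle K,\Sigma\rangle^2.$$

The variable $\langle K,\Sigma\rangle$ has mean $kv$ and second moment at most $\chi k^2v^2$. By the Paley–Zygmund inequality, it is at least $kv/2$ with probability at least $1/(4\chi)$. Also,

$$\mathbb E\langle K,\Sigma^2\rangle=k\,\mathbb E\big[\|a\|^2a^*Ka\big]+k(k-1)\langle K,B^2\rangle\le\chi kv\,(\operatorname{tr}B+k\|B\|_{\mathrm F}).$$

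Apply Markov's inequality at $8\chi$ times this bound. □

**Lemma 2.2** *For $t\le T+1$, the vector $a_t$ satisfies the moment assumptions of Lemma 2.1 with $B=B_t$ and $\chi=9$.*

*Proof.* A psd quadratic form in a standard normal vector has second moment at most three times its squared mean. We use this fact repeatedly.

Fix a psd $K$, and put $Q_t(K)=\langle K,M_tM_t^*\rangle$. Given $M_t$, the variable $Q_{t+1}(K)$ is an average of $r$ independent terms with mean $Q_t(\Phi(K))$. Each term is a psd quadratic form in each of $g,h,\gamma$ separately. Integrating these vectors one at a time bounds its second moment by 27 times its squared mean. Hence

$$\mathbb E\big[Q_{t+1}(K)^2\mid M_t\big]\le(1+27/r)\,Q_t(\Phi(K))^2.$$

Likewise, $\mathbb E\,Q_0(K)^2\le(1+3/r)(\operatorname{tr}K)^2$. Induction gives $\mathbb E\,Q_t(K)=\langle K,B_t\rangle$ and

$$\mathbb E\,Q_t(K)^2\le(1+27/r)^{t+1}\langle K,B_t\rangle^2\le\mathrm e\,\langle K,B_t\rangle^2.$$

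Passing to $a_t=M_t\gamma_t$ costs one more factor of three. □

For a set $H$ of indices, let $\nu_i(H)$ be the sum of the $m$ largest numbers $A_{ij}^2$ with $j\notin H$. (If fewer than $m$ remain, sum them all.) Define

$$N=\min_{|H|\le s}\sum\nolimits_i\nu_i(H)\quad\text{and}\quad\Delta=\max\nolimits_j\|y_j\|^2.$$

**Lemma 2.3** *If $Y\ne0$, then $V(P_{U_3})\gtrsim kN/(p\Delta)$ with probability at least $1/9$.*

*Proof.* Assume $N>0$. Reveal the $k$ vectors in turn, starting with $H=\emptyset$. When $a$ is revealed, let $\|a\|_H^2$ be the sum of the $m$ largest numbers $\langle a,y_j\rangle^2$ with $j\notin H$. Record the gain $\|a\|_H^2/\|a\|^2$, and add those $m$ indices to $H$. The set $H$ never has more than $s$ elements, so $V(P_{U_3})$ is at least the total gain.

Consider one round, conditional on the past. The function $\|\cdot\|_H$ is a seminorm, and $\|y_i\|_H^2=\nu_i(H)$. The variable $\min_ie_i/\nu_i(H)$ is exponential with rate $\sum_i\nu_i(H)\ge N$. Thus, with probability at least $1-1/\mathrm e$, some summand of $a$ has squared seminorm at least $N$. By the triangle inequality, one of the two signs of that summand makes $\|a\|_H^2\ge N$.

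With probability at least 0.95, every $e_j$ exceeds $1/(20p)$. The expectation of $\|a\|^2$ restricted to this event is at most $p\Delta(1+\log20p)$. Hence $\|a\|^2\le20p\Delta(1+\log20p)$ with probability at least 0.9.

Each round therefore gains $\gtrsim N/(p\Delta)$ with probability at least $1/5$. The number of such rounds is at most $k$ and has mean at least $k/5$. It reaches $k/10$ with probability at least $1/9$. □

The next lemma shows that good sparse factors force growth.

**Lemma 2.4** *Write $\mathrm{OPT}(Y)=\alpha k$, $\ell=1+\log k$, and $\mu=\alpha^4k/(\ell^4s^2)$. Then $v_t\ge(\alpha k/\ell)\,\mu^t$ for every $t\ge1$.*

*Proof.* Assume $\alpha>0$. Let $S$ be an optimal support, and let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $K=Y_SY_S^*$. The first $k$ sum to $\alpha k$, so $j\alpha_j\ge\alpha k/\ell$ for some $j\le k$.

Let $P$ project onto the first $j$ eigenvectors, and put $G=Y^*PY$. Since $A\succeq G\succeq0$, we have $A\circ A\succeq G\circ G\succeq0$. Therefore

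$$\langle P,\Phi(P)\rangle=\langle A\circ A,\,G\circ G\rangle\ge\|G\circ G\|_{\mathrm F}^2\ge\frac{\|G_{SS}\|_{\mathrm F}^4}{s^2}\ge\frac{(j\alpha_j^2)^2}{s^2}.$$

Now use $K\succeq\alpha_jP$ and $\mathbf I\succeq P$, followed by Jensen's inequality for the psd operator $\Phi$:

$$v_t\ge\alpha_j\langle P,\Phi^t(P)\rangle\ge j\alpha_j\,(j\alpha_j^4/s^2)^t.$$

Finally, $j\alpha_j^4=(j\alpha_j)^4/j^3\ge\alpha^4k/\ell^4$. □

To limit growth, we need a general estimate. Let $\|\Gamma\|_{(s)}$ denote the sum of the $s$ largest singular values of $\Gamma$.

**Lemma 2.5** *Assume that $\Delta\le1$. Let $\Gamma$ be psd, and put $B=Y\Gamma Y^*$. Partition the $p$ indices into $n_0$ sets $R$, each satisfying $\lceil|R|/s\rceil\,\|\Gamma_{RR}\|_{(s)}\le\kappa$. Then*

$$(\operatorname{tr}B)^2\le2n_0^2\,\kappa\,\big(\operatorname{tr}B+V(B)\big).$$

*Proof.* Draw $z\sim\mathrm N(0,\Gamma)$ and put $b=Yz$, so that $\operatorname{tr}B=\sum_R\mathbb E\langle b,Y_Rz_R\rangle$. Fix $R$, and let $\Pi$ project onto the $\min\{s,|R|\}$ dominant eigenvectors of $\Gamma_{RR}$.

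We have $\mathbb E\|Y_R^*b\|^2\le\lceil|R|/s\rceil V(B)$ and $\mathbb E\|\Pi z_R\|^2=\|\Gamma_{RR}\|_{(s)}$. Hence

$$\mathbb E\langle Y_R^*b,\Pi z_R\rangle\le\sqrt{\kappa V(B)}.$$

The remaining eigenvalues of $\Gamma_{RR}$ are at most $\|\Gamma_{RR}\|_{(s)}/s$, and $\|Y_R\|_{\mathrm F}^2\le|R|$. Thus $\mathbb E\|Y_R(\mathbf I-\Pi)z_R\|^2\le\kappa$, and

$$\mathbb E\langle b,Y_R(\mathbf I-\Pi)z_R\rangle\le\sqrt{\kappa\operatorname{tr}B}.$$

Sum over $R$ and square. □

Call a nonzero matrix $Y$ *quiet* when

$$\Delta\le1,\qquad\|A\|\le\Lambda,\qquad N\le p,\qquad v_t\le\tau_t+kf_t\quad\text{for }1\le t\le T+1.\tag{2.4}$$

Each condition says that our guarantee for one of the candidates is no larger than about $k$.

**Lemma 2.6** *If $Y$ is quiet, then for every $t\ge1$,*

$$\tau_1\lesssim p+k\Lambda^2,\tag{2.5}$$

$$\tau_{t+1}^2\lesssim(\tau_{t+1}+v_{t+1})\Big(\Lambda v_t+\frac{k\Lambda^2}{\sqrt s}f_t\Big),\tag{2.6}$$

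$$\tau_{2t+1}\lesssim\Big(1+\frac p{s^2}\Big)v_t^2+\frac{\sqrt k\,\Lambda^2}{s}\,v_tf_t.\tag{2.7}$$

*Proof.* Let $H_0$ attain $N$, and abbreviate $\nu_i=\nu_i(H_0)$. We have $|A_{ij}|\le1$ and $\nu_i\le\sum_jA_{ij}^2\le\Lambda$.

On the indices outside $H_0$, split $A\circ A=J+F$. The matrix $J$ keeps the entries that exceed $\max\{\nu_i,\nu_j\}/m$. Such an entry is among the $m$ largest in its row, so row $i$ of $J$ sums to at most $\nu_i$. The other part satisfies

$$\|F\|_{\mathrm F}^2\le\sum\nolimits_{i,j}A_{ij}^2\,\frac{\nu_i+\nu_j}m\le\frac{2\Lambda p}m\le4k\Lambda^2.$$

Now $\tau_1=\sum_{i,j}A_{ij}^4$. Pairs that meet $H_0$ contribute at most $2s\Lambda=2p$. The entries of $J$ contribute at most $p$. This proves (2.5).

Fix $t$ and put $G=Y^*B_tY$, so that $\|G\|_{\mathrm F}\le\Lambda f_t$. Let $H$ consist of $H_0$ and the indices of the $s$ largest diagonal entries of $G$. Then $\operatorname{tr}G_{HH}\le2v_t$, and $|G_{ij}|\le v_t/s$ for $i,j\notin H$.

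For (2.6), apply Lemma 2.5 to $\Gamma=A\circ A\circ G$. Use the partition into $H$ and the $O(\log p)$ classes

$$R_\nu=\{i\notin H:\ \nu/2<\max\{\nu_i,1\}\le\nu\},\qquad\nu=1,2,4,\dots,\quad\nu\le2\Lambda.$$

The set $H$ needs only $\kappa\ge4v_t$. Since $\sum_i\nu_i\le p$, the classes satisfy

$$|R_\nu|\le2p/\nu\quad\text{and}\quad\lceil|R_\nu|/s\rceil\le4\Lambda/\nu.\tag{2.8}$$

On $R_\nu\times R_\nu$, absolute row sums bound the spectral norm of $J\circ G$ by $\nu v_t/s$. The Frobenius norm of $F\circ G$ on this block is at most $(\nu/m)\Lambda f_t$. Therefore

$$\|\Gamma_{R_\nu R_\nu}\|_{(s)}\le\nu v_t+\sqrt s\,\frac\nu m\,\Lambda f_t\le\nu\Big(v_t+\frac{2k\Lambda}{\sqrt s}f_t\Big).$$

The factor $\nu$ cancels against (2.8), and (2.6) follows.

For (2.7), equations (2.2) and (2.3) express $\tau_{2t+1}$ as the sum of the entries of the psd matrix $A\circ A\circ G\circ G$. This sum is at most twice the sum over the two diagonal blocks determined by $H$. The block on $H$ contributes at most $(\operatorname{tr}G_{HH})^2\le4v_t^2$. The other block contributes at most

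$$\Big(\frac{v_t}s\Big)^2\sum\nolimits_i\nu_i+\frac{v_t}s\,\|F\|_{\mathrm F}\|G\|_{\mathrm F}.$$

Substitute the earlier bounds. □

**Corollary 2.7** *Suppose that $Y$ is quiet and $\mathrm{OPT}(Y)=\alpha k$. Then $\alpha\lesssim\min\{s/k,\ p/s,\ p^{2/5}\}$. If $s\ge\max\{\sqrt{pk},\ p^{4/7}\}$, then also $\alpha\lesssim(ps)^{1/4}$.*

*Proof.* The first two conditions in (2.4) give $\alpha\le s/k$ and $\alpha\le p/s$. This settles both claims for $s\ge p^{3/5}$. Assume from now on that $s\le p^{3/5}$ and $\alpha\ge1$. Because $f_t\le\tau_t$, we have $v_t\le2k\tau_t$ for $1\le t\le T+1$.

*One step.* Suppose that $s^2\le pk$, so $p\le k\Lambda^2$. Lemma 2.4 and (2.5) give

$$\alpha^5k^2/s^2\lesssim v_1\lesssim k^2\Lambda^2.$$

Thus $\alpha^5\lesssim p^2$. In the rest of the proof, assume $s^2\ge pk$.

*Two steps.* Now $\tau_1\lesssim p$ and $v_1\lesssim kp$. Apply (2.6) with $t=1$ and $f_1=\sqrt{\tau_2}$:

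$$\tau_2\lesssim k^2p\Lambda+k^2\Lambda^2\sqrt{\tau_2/s}.$$

It follows that $\tau_2\lesssim k^2p\Lambda+k^4\Lambda^4/s\le2k^2p\Lambda$. Lemma 2.4 then gives $\alpha^9k^3/s^4\lesssim v_2\lesssim k^3p\Lambda$, or

$$\alpha^9\lesssim p^2s^3.$$

This yields $\alpha\lesssim p^{2/5}$ when $s\le p^{8/15}$.

*Many steps.* Put $\rho=\tau_{T+1}/\tau_T$ and $\omega_t=v_t/f_t$. Divide (2.7) by $f_t^2=\tau_{2t}$ and use the monotonicity in (2.3):

$$\rho\lesssim\omega_t^2+\sqrt k\,\Lambda^2\omega_t/s\qquad\text{for }t\in\{T,T+1\}.\tag{2.9}$$

If $\tau_t\le kf_t$ for either index, then $\omega_t\le2k$ for that index. Otherwise, $v_t\le2\tau_t$ for both, and (2.6) gives

$$\rho v_T\le2\tau_{T+1}\lesssim\Lambda v_T+k\Lambda^2f_T/\sqrt s.$$

In that case, either $\rho\lesssim\Lambda$ or $\omega_T\lesssim k\Lambda^2/(\rho\sqrt s)$. Substituting these alternatives into (2.9), we obtain

$$\rho\lesssim k^2+\frac{k^{3/2}\Lambda^2}s+\Lambda+\Big(\frac{k^2\Lambda^4}s\Big)^{1/3}+\frac{k^{3/4}\Lambda^2}{s^{3/4}}.$$

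Our assumptions imply $k\Lambda\le s$ and $k\le s^2/p\le\Lambda$. So each of the first four terms is at most $k\Lambda$.

Suppose that $\mu\ge1$. By (2.3), Lemma 2.4, and $\tau_1\le p^2$,

$$\rho^T\ge\frac{\tau_{T+1}}{\tau_1}\ge\frac{v_{T+1}}{2kp^2}\ge\frac{\mu^T}{2\ell p^2}.$$

Since $T\ge\log p$, we get $\mu\le C\rho$. Whether or not $\mu\ge1$, it follows that $\mu\lesssim k\Lambda+k\Lambda^2s^{-3/4}$. In other words,

$$\alpha^4\lesssim ps+p^2s^{-3/4}.$$

Both terms are at most $p^{8/5}$ when $p^{8/15}\le s\le p^{3/5}$. The first term dominates when $s\ge p^{4/7}$. □

**Theorem 2.8 (Reweighted thresholding)** *Let $X$ be any $n\times p$ matrix, and let $1\le k\le s\le p$. The algorithm uses $O(k\log^2p)$ products. With probability at least 0.9, its output satisfies*

$$\mathrm{OPT}(X)\lesssim\min\{s/k,\ p/s,\ p^{2/5}\}\cdot\|XW\|_{\mathrm F}^2.$$

*If $s\ge\max\{\sqrt{pk},\ p^{4/7}\}$, the term $(ps)^{1/4}$ may be added to the minimum.*

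*Proof.* Consider one repetition, and let $E$ be the best value of $\|P_UX_S\|_{\mathrm F}^2$ in Step 5. The matrix $P_UX_S$ has rank at most $k$, so the output has energy at least $E$.

Condition on a successful outcome of Steps 1 and 2. The $s$ longest columns of $P_{U_1}X$ carry at least a fraction $s/p$ of its squared Frobenius norm. By (2.1), the first candidate gives

$$E\ge\mathrm{OPT}(P_{U_1}X)\quad\text{and}\quad E\ge\tfrac29\,k\|A\|/\Lambda.$$

The second candidate gives $E\ge\|X'_D\|_{\mathrm F}^2\ge k\Delta/4$. Since $\sqrt{\mathrm{OPT}}$ is a seminorm,

$$\mathrm{OPT}(X)\le6E+3\,\mathrm{OPT}(Y).\tag{2.10}$$

We may assume $Y\ne0$. Every later candidate $U$ is orthogonal to $U_1$, so $E\ge V(P_U)$. Define

$$\lambda=\max\Big\{\Delta,\ \ \frac{\|A\|}\Lambda,\ \ \sqrt{\frac Np},\ \ \max_{1\le t\le T+1}\frac{v_t}{\tau_t+kf_t}\Big\}.$$

Each term is homogeneous of degree two in $Y$, so $Y/\sqrt\lambda$ is quiet.

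We claim that $E\gtrsim k\lambda$ with probability at least $1/72$. If one of the first two terms attains the maximum, we have already shown this. For the third term, use Lemma 2.3 and $\Delta\le\lambda$. For the last, use Lemmas 2.1 and 2.2.

Apply Corollary 2.7 to $Y/\sqrt\lambda$ and substitute into (2.10). A constant number of repetitions raises the success probability to 0.9. □

The bounds from Steps 1 and 2 alone already give a ratio of order $\min\{s/k,p/s\}$. For $k=1$, the theorem improves this exponent when $2/5<\sigma<3/5$. One more candidate extends the improvement to every $\sigma$ in $(1/3,2/5]$.

**Proposition 2.9** *Let $k=1$. Fix an odd integer $d\ge5$, and assume $s^{3-2/d}\ge p$. Add the candidate spanned by $Y[(Y^*g_1)\circ\cdots\circ(Y^*g_d)]$, where the $g_i$ are independent standard normal vectors. With probability at least 0.9, the algorithm achieves ratio*

$$\lesssim s\,(p/s^3)^{1/(d+2)}.$$

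*Here the implied constant and the number of repetitions depend on $d$.*

*Proof.* The new vector has second moment $B=YA^{\circ d}Y^*$. Integrating the $g_i$ one at a time shows that Lemma 2.1 applies with $\chi=3^d$. Add the term $V(B)/(\operatorname{tr}B+\|B\|_{\mathrm F})$ to the definition of $\lambda$. As before, it suffices to bound $\alpha=\mathrm{OPT}(Y)$ for a quiet $Y$ with $V(B)\le2\operatorname{tr}B$.

Apply Lemma 2.5 to $\Gamma=A^{\circ d}$, using the partition from Lemma 2.6 with $H=H_0$. The set $H_0$ needs only $\kappa\ge s$. On a class $R=R_\nu$, the entries of $\Gamma$ in the support of $J$ have absolute row sums at most $\nu$. The other entries have magnitude at most $(\nu/s)^{d/2}$. Also, $\operatorname{tr}\Gamma_{RR}\le|R|$. Since $\min\{1,x\}\le x^{4/d}$,

$$\|\Gamma_{RR}\|_{(s)}\le s\nu+|R|\min\big\{1,\ \sqrt s\,(\nu/s)^{d/2}\big\}\le s\nu+|R|\,s^{2/d}(\nu/s)^2.$$

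By (2.8), we may take $\kappa\le C(p+p^2s^{2/d-3})\le2Cp$. Hence $V(B)\le2\operatorname{tr}B\lesssim p$.

Let $u$ be a dominant unit eigenvector of $Y_SY_S^*$ for an optimal $S$, and put $w=Y^*u$. Then $A\succeq ww^*$ and $\sum_{j\in S}w_j^2=\alpha$. Because $d+1$ is even,

$$V(B)\ge\alpha\,w^*A^{\circ d}w\ge\alpha\Big(\sum\nolimits_jw_j^{d+1}\Big)^2\ge s^3(\alpha/s)^{d+2}.$$

Compare the two bounds on $V(B)$. □

## 3 When products cannot find sparse factors

We now construct two distributions on $s\times p$ matrices whose optimal values are far apart, but which a few products cannot distinguish. Notation other than $p,s,k$ is local to this section.

Put $\delta=s/p$. Let $\beta\ge1$, and assume that $\eta=\delta\beta^2\le1/2$. Let $w\in\mathbb R^p$ have independent entries that equal $\beta$ or $-\beta$ with probability $\delta/2$ each and are otherwise zero. Set

$$v=w+\sqrt{1-\eta}\,g,\tag{3.1}$$

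with $g$ an independent standard normal vector. The entries of $v$ have mean zero and variance one. Let $\phi$ be the density of $v$ relative to the standard normal law.

Independently, draw a uniform unit vector $u\in\mathbb R^s$ and a standard normal $s\times p$ matrix $G$. Define

$$\mathbb P_0:\ X=G\qquad\text{and}\qquad\mathbb P_1:\ X=(\mathbf I-uu^*)G+uv^*.$$

The likelihood ratio for the pair $(u,X)$ is $\phi(X^*u)$. We will show that its conditional expectation, given $u$ and the answers, is rarely much below one. All the calculations take place under $\mathbb P_0$, where the queries are independent of $u$.

### 3.1 What the products reveal

Consider a deterministic algorithm that makes $q<s$ queries. By orthogonalizing and adding queries, we may assume that it requests

$$X^*a_1,\ Xz_1,\ X^*a_2,\ Xz_2,\ \dots,\ X^*a_q,\ Xz_q,$$

where the $a_i$ are orthonormal and the $z_i$ are orthonormal. Put $Z=[z_1,\dots,z_q]$.

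**Lemma 3.1** *Under $\mathbb P_0$, there is a $\sigma$-field $\mathcal F$ that determines $u$ and all the answers, together with $\mathcal F$-measurable variables $\theta\in(0,1)$, $y\in\mathbb R^p$, and $\zeta\in\mathbb R^q$, such that the following hold.*

1. *The vector $y$ is standard normal and independent of $\theta$. Moreover, $\mathbb E\,\theta=q/s$ and $\mathbb E\|\zeta\|^2\le4q$.*
2. *Given $\mathcal F$, the vector $X^*u$ is normal with mean $\sqrt\theta\,y+Z\zeta$ and covariance $(1-\theta)(\mathbf I-ZZ^*)$.*

*Proof.* By induction and rotation invariance, at every stage the block of $X$ orthogonal to all previous left and right queries is conditionally standard normal.

Form $g_i$ from $X^*a_i$ by replacing its coordinates along $z_1,\dots,z_{i-1}$ with fresh standard normal variables. Each $g_i$ is standard normal and independent of the past. We also have

$$Xz_i=\sum\nolimits_{j\le i}\langle g_j,z_i\rangle a_j+h_i,$$

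where $h_i$ is conditionally standard normal on the orthogonal complement of $a_1,\dots,a_i$.

Let $\mathcal F$ be generated by $u$, the answers, and the $g_i$. Define

$$\theta=\sum\nolimits_i\langle a_i,u\rangle^2,\qquad y=\theta^{-1/2}\sum\nolimits_i\langle a_i,u\rangle g_i,\qquad\zeta=Z^*(X^*u-\sqrt\theta\,y).$$

The second claim follows from the conditional law of the unobserved block.

The numbers $\langle a_i,u\rangle$ are distributed as $q$ coordinates of a uniform unit vector, independently of all the $g_i$. This gives the assertions about $y$ and $\theta$. Finally,

$$\zeta_i=\Big\langle u,\ h_i-\sum\nolimits_{j>i}\langle g_j,z_i\rangle a_j\Big\rangle.$$

The second vector is independent of $u$, so $\mathbb E\,\zeta_i^2\le2(s+q)/s\le4$. □

Thus an observer who knows $u$ obtains one weak, noisy copy of $X^*u$, along with $q$ exact linear measurements. The next lemma treats one coordinate of the noisy copy.

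**Lemma 3.2** *Let $w,v$ be single coordinates in (3.1). Put $y=\sqrt\theta\,v+\sqrt{1-\theta}\,g'$, with $g'$ an independent standard normal variable. Assume that $b=\beta\sqrt\theta\le1/2$. Let $\psi$ be the density of $y$ relative to $\mathrm N(0,1)$.*

1. *For a standard normal variable $x$, we have $\mathbb E(\psi(x)-1)^2\le C\delta^2b^8$.*
2. *If $b(1+|y|)\le1/2$, then*
$$\big|\mathbb E[w\mid y]-\eta\sqrt\theta\,y\big|\le C\delta\beta b^3(1+|y|)^3\quad\text{and}\quad\mathbb E[w^2\mid y]\le C\eta.$$

*Proof.* Given $w$, the variable $y$ is normal with mean $\sqrt\theta\,w$ and variance $\gamma=1-\eta\theta=1-\delta b^2$. Hence

$$\psi(y)=\gamma^{-1/2}\,\mathrm e^{-\delta b^2y^2/(2\gamma)}\Big[1-\delta+\delta\,\mathrm e^{-b^2/(2\gamma)}\cosh(by/\gamma)\Big].$$

Regard this as a smooth function of $(\delta,b)\in[0,1]\times[-1/2,1/2]$. It equals one when $\delta=0$ or $b=0$, and it is even in $b$. Its coefficient of $b^2$ is

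$$\tfrac\delta2-\tfrac\delta2y^2+\tfrac\delta2(y^2-1)=0.$$

Since $\gamma\ge3/4$, the derivative $\partial_\delta\partial_b^4\psi$ is bounded by a fixed polynomial in $|y|$ times $\mathrm e^{2|y|/3}$. Taylor's theorem gives $|\psi(y)-1|\le C\delta b^4\mathrm e^{|y|}$, which proves the first claim.

By Bayes' rule,

$$\mathbb E[w\mid y]=\frac{\beta\delta\,\mathrm e^{-b^2/(2\gamma)}\sinh(by/\gamma)}{1-\delta+\delta\,\mathrm e^{-b^2/(2\gamma)}\cosh(by/\gamma)}=\beta\delta by\,\big[1+O(b^2(1+|y|)^2)\big].$$

The leading term is $\eta\sqrt\theta\,y$. The same calculation shows that $\mathbb P(w\ne0\mid y)\le C\delta$. □

### 3.2 The lower bound

**Theorem 3.3 (Limits of product access)** *Let $1\le k\le s\le p$. Suppose that a randomized algorithm accesses $X$ only through at most $q_0$ adaptive products with $X$ and $X^*$. Suppose that, for every $s\times p$ matrix, it achieves ratio $\alpha$ with probability at least $2/3$. Then*

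$$\alpha\ge\frac{c\,M}{k(q_0+k)\log^2p},\qquad\text{where}\quad M=\min\{s,\ p/s,\ (ps)^{1/4}\}.$$

*Proof.* We may assume that the output $W$ is always feasible. Append the $k$ products $XW$, so that the answers determine its energy. Put $q=q_0+k$, and choose

$$\beta^2=\frac{c_0M}{q\log p}$$

for a small absolute constant $c_0$. If $\beta<1$, the conclusion follows from $\alpha\ge1$. Otherwise, $q\le c_0s$, so $s$ and $p$ are large. We also have $\eta\le c_0/q$.

Fix the internal randomness of the algorithm, and define

$$L=\mathbb E_0[\phi(X^*u)\mid\mathcal F].$$

The main task is to show that $\mathbb P_0(L\ge0.9)\ge0.9$.

*A typical event.* Put $b=\beta\sqrt\theta$ and $\Psi(y)=\prod_j\psi(y_j)$. When $\theta\le100q/s$, we have

$$\theta\le b^2\le\frac{100c_0}{\log p}\quad\text{and}\quad p\delta^2b^8\le\frac{C(\beta^2q)^4}{ps^2}\le Cc_0^4.$$

For such $\theta$, Lemma 3.2 shows that $\Psi(y)$ has conditional mean one and variance at most $\exp(Cc_0^4)-1$. By Lemma 3.1 and standard tail bounds, the following event has probability at least 0.9:

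$$\theta\le100q/s,\qquad\|\zeta\|^2\le400q,\qquad\|y\|_\infty\le2\sqrt{\log p},\qquad\Psi(y)\ge0.95.\tag{3.2}$$

Fix values of $\theta,y,\zeta,Z$ that satisfy (3.2).

*Factoring the likelihood ratio.* Let $\mathcal N=\mathrm N(\sqrt\theta\,y,(1-\theta)\mathbf I)$. This is the posterior law of a standard normal vector $v$, given the observation $y=\sqrt\theta\,v+\sqrt{1-\theta}\,g'$. If the prior is (3.1) instead, Bayes' rule gives the posterior $\mathrm d\mathcal Q=\phi\,\mathrm d\mathcal N/\Psi(y)$.

By Lemma 3.1, $L$ is the mean of $\phi$ under $\mathcal N$ conditioned on $Z^*(v-\sqrt\theta\,y)=\zeta$. Integrating over that affine subspace gives

$$L=\Psi(y)\,\frac{\pi_{\mathcal Q}(\zeta)}{\pi_{\mathcal N}(\zeta)},$$

where $\pi_{\mathcal Q}$ and $\pi_{\mathcal N}$ are the continuous densities of $Z^*(v-\sqrt\theta\,y)$ under the two laws. The second is the $\mathrm N(0,(1-\theta)\mathbf I_q)$ density.

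To find the first, put $\gamma=1-\eta\theta$. Given $w$ and $y$, the vector $v$ is normal with mean $[(1-\theta)w+(1-\eta)\sqrt\theta\,y]/\gamma$ and covariance $\omega(1-\theta)\mathbf I$, where $\omega=(1-\eta)/\gamma\in[1-\eta,1]$. Under $\mathcal Q$, therefore,

$$Z^*(v-\sqrt\theta\,y)=\frac{1-\theta}\gamma\,Z^*\xi+\mathrm N\big(0,\ \omega(1-\theta)\mathbf I_q\big),\qquad\xi=w-\eta\sqrt\theta\,y.$$

The two summands are independent, and $(1-\theta)/\gamma\le1$.

*Bounding the ratio.* Given $y$, the entries of $\xi$ are independent. By Lemma 3.2, their variances are at most $C\eta$, and their mean vector $\bar\xi$ satisfies

$$\|\bar\xi\|^2\le Cp\,\delta^2\beta^2b^6\log^3p\le\frac{C(\beta^2q)^4\log^3p}{q\,ps}\le\frac{Cc_0^4}q.\tag{3.3}$$

Apply Jensen's inequality to the logarithm of the normal mixture $\pi_{\mathcal Q}$, and discard the nonnegative term $-(q/2)\log\omega$:

$$\log\frac{\pi_{\mathcal Q}(\zeta)}{\pi_{\mathcal N}(\zeta)}\ge-\frac1{2(1-\theta)}\left[\frac{(\|\zeta\|+\|\bar\xi\|)^2+C\eta q}{1-\eta}-\|\zeta\|^2\right]\ge-Cc_0.$$

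The last step uses (3.2), (3.3), and $\eta q\le c_0$. For small $c_0$, we conclude that $L\ge0.9$ on the event (3.2).

*Comparing optimal values.* A standard normal $s\times s$ matrix has norm above $2\sqrt s+x$ with probability at most $\mathrm e^{-x^2/2}$ [5, Thm. II.13]. Take $x=2\sqrt{s\log p}$ and a union bound over supports. The event

$$\mathcal E=\{\|XW\|_{\mathrm F}^2\le16ks\log p\}$$

then has $\mathbb P_0$-probability at least 0.99. It is determined by the answers, so

$$\mathbb P_1(\mathcal E)=\mathbb E_0[\mathbf 1_{\mathcal E}L]\ge0.9\,(0.99-0.1)>0.8.$$

This bound survives averaging over the internal randomness.

Under $\mathbb P_1$, we have $X^*u=v$. Each entry of $v$ has magnitude at least $\beta$ with probability at least $\delta/2$. By Chernoff's inequality, at least $s/4$ entries do so with probability 0.99. In that case, $\mathrm{OPT}(X)\ge s\beta^2/4$.

This event, the event $\mathcal E$, and the success of the algorithm occur together with positive probability. Hence $s\beta^2/(4\alpha)\le16ks\log p$. Substitute the value of $\beta^2$. □

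The three terms in $M$ reflect three ways in which the hidden direction could become visible.

**1) Large coordinates.** The condition $\beta^2q\ll s$ keeps the planted entries from standing out in the noisy copy $y$.

**2) Linear measurements.** The condition $\beta^2q\ll p/s$ makes the exact measurements nearly insensitive to $w$.

**3) Nonlinear queries.** Matching the variance of $v$ cancels the linear part of $\bar\xi$, and a cubic term remains. The condition $\beta^2q\ll(ps)^{1/4}$ controls it in (3.3). Step 4 of the algorithm uses cubic queries of this kind.

## 4 Previous algorithms and theory

The related work falls into five groups.

**1) Thresholding.** Probel and Tropp [1] bound the loss of joint thresholding in terms of the row norms of the dominant right singular vectors. Step 1 differs from their method by weighting these vectors with the singular values. For $k=1$, the two selection rules agree. Diagonal thresholding is due to Johnstone and Lu [2]. We know of no earlier worst-case guarantee that improves polynomially on $\min\{s/k,p/s\}$ with $k\cdot\mathrm{polylog}(p)$ products.

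**2) Methods that use the whole covariance matrix.** For $k=1$, Chan, Papailiopoulos, and Rubinstein [6] obtain ratio $p^{1/3}$ in polynomial time. Their algorithm thresholds every column of $X^*X$. Theorem 3.3 shows that any algorithm with that ratio needs $\gtrsim p^{1/15}$ products. For general $k$, Li and Xie [7] obtain the ratios $\sqrt{ks}$, $kp/s$, and $s/k$. Dey, Molinaro, and Wang [8] give convex integer programs that bound the optimum of (1.1).

**3) Fast methods with other guarantees.** Kumar, Sarkar, Tian, and Zhang [9] treat statistical models whose leading eigenvectors are sparse. Iakovidis and Pensia [10] give quadratic and subquadratic algorithms for small $s$. Their output may have a larger support or be a semidefinite witness. Our output is feasible for (1.1), and the input is arbitrary.

**4) Query lower bounds.** Simchowitz, El Alaoui, and Recht [11] prove lower bounds on adaptive products for ordinary PCA. The Gaussian conditioning at the start of Lemma 3.1 is a standard device from that line of work. Rashtchian, Woodruff, Ye, and Zhu [12] use communication complexity to bound queries of limited precision for planted problems, including sparse PCA detection.

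**5) Borrowed ideas.** The distribution $\mathbb P_1$ is a smoothed version of a sparse vector planted in a random subspace [13]. It is also an instance of the hidden-direction construction in [14]. Step 4 contracts the tensor $\sum_jy_j^{\otimes4}$ with random vectors. Random contractions and tensor power iterations are established tools [15, 16]. The exponential weights in Step 3 come from the sketching method of Andoni [17]. The main new ingredient is the analysis of the iteration for arbitrary matrices in Lemmas 2.4–2.6 and Corollary 2.7.

## 5 Consequences

**Corollary 5.1** *Consider algorithms that access $X$ only through polylogarithmically many products and succeed with probability at least $2/3$.*

1. *If $k$ is polylogarithmic in $p$, then the best ratio achievable for all $n$ and $s$ is $p^{2/5}$, up to logarithmic factors.*
2. *Let $k=1$ and $s=\lceil p^\sigma\rceil$ for a fixed $\sigma\in[0,1]$. The thresholding ratio $\min\{s,p/s\}$ is optimal up to logarithmic factors if and only if $\sigma\le1/3$ or $\sigma\ge3/5$. For $4/7\le\sigma\le3/5$, the optimal ratio is $(ps)^{1/4}$, up to logarithmic factors.*

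*Proof.* For the first claim, combine Theorem 2.8 with Theorem 3.3 at $s=\lceil p^{3/5}\rceil$.

For the second, $M$ has order $\min\{s,p/s\}$ when $\sigma\le1/3$ or $\sigma\ge3/5$, so Theorem 3.3 gives optimality there. For $1/3<\sigma\le1/2$, Proposition 2.9 with a sufficiently large fixed $d$ gives a polynomial improvement. Theorem 2.8 does so for $2/5<\sigma<3/5$. On $[4/7,3/5]$, both theorems give $(ps)^{1/4}$. □

**Summary.** For one factor, the strong showing of thresholding in [1] has a worst-case counterpart at small and large sparsity: no method with a similar budget of products has a better exponent. At intermediate sparsity, a polynomial improvement is available for one extra logarithmic factor in the number of products.

Three questions remain open.

- We have not found the optimal exponent for $1/3<\sigma<4/7$.
- The upper bound holds for every $k$, but the lower bound matches it up to logarithms only when $k$ is polylogarithmic.
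- Theorem 3.3 does not constrain algorithms that read individual entries, such as the spectral method in [16] that uses exact column norms.

We have not tested the algorithm numerically.
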